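# The Cost of RaBitQ-Style Popcount Kernels: Matching Bounds for Shift-and-Add Inner Product Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

RaBitQ estimates the inner product of two $D$-dimensional unit vectors by a weighted sum of popcounts of bitwise ANDs. Its code length is asymptotically optimal, but this does not determine how many bits the popcounts must process. We study this cost for a worst-case error of $\varepsilon/\sqrt D$, where $D\ge3$ and $\varepsilon=2^{-B}$ is below an absolute constant. We allow arbitrary randomized encoders and $D$ bits of side information per vector.

When the weights are powers of two up to a common factor, as in RaBitQ, we prove two tight results. (1) For root-mean-square error, the optimal cost is $\Theta(DB^2)$, although $\Theta(DB)$ bits suffice for storage. (2) For sub-Gaussian error and $k\le B$ popcounts, it is $\Theta(kD\varepsilon^{-1/k}B^{1-1/k})$. For fixed $k$, the second result also holds with arbitrary real weights. With real weights and unrestricted $k$, the cost drops to $O(DB\log^3B)$. All our constructions are unbiased.

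## 1 Introduction

Approximate nearest neighbor (ANN) search spends much of its time on estimating distances from quantization codes. RaBitQ, proposed by Gao and Long [1], reduces this task to estimating the inner product of a unit data vector $\mathbf o$ and a unit query vector $\mathbf q$. It stores $D$ bits for $\mathbf o$ and has error $O(1/\sqrt D)$, which matches the lower bound of Alon and Klartag [2]. To compute the estimate, it splits the rounded query into $\Theta(\log\log D)$ bit planes, applies AND and popcount to each, and combines the counts by shifts and additions.

Suppose that we want the smaller error $\varepsilon/\sqrt D$, where $\varepsilon=2^{-B}$. There are two standard options. *Padding* the vectors with zeros [1] keeps the number of popcounts small, but needs strings of length $\Theta(D/\varepsilon^2)$. *Multi-bit codes* [3] use about $B$ bits per dimension, but their bitwise evaluation pairs each data plane with each query plane and processes about $DB^2$ bits.

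The known lower bounds [2, 4, 5] count information, and give only $\Omega(DB)$. They leave open whether a better encoder, such as a lattice, a trellis or a learned map, could make the same kernel much cheaper.

In this paper, we prove lower bounds that hold for every encoder. They exploit the fact that a popcount is an *integer*. At a high frequency $\lambda$, the kernel $\exp(2\pi i\lambda\langle\mathbf o,\mathbf q\rangle)$ has an exponentially small operator norm, and the popcounts must account for this. A popcount of weight $w$ contributes nothing when $\lambda w$ is an integer. With power-of-two weights, each binary scale must therefore be paid for separately.

**Table 1: Optimal number of bits processed, for $D\ge3$ and large $B$.**

| Weights | Popcounts | Guarantee | Lower bound | Upper bound |
|---|---|---|---|---|
| Powers of two | any number | mean-square | $0.18(D-2)B^2$ | $(\frac12+o(1))(D+2)B^2$ |
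| Powers of two | $k\le B$ | sub-Gaussian | $\Omega(kD\varepsilon^{-1/k}B^{1-1/k})$ | same order |
| Real | fixed $k$ | sub-Gaussian | $\Omega_k(D\varepsilon^{-1/k}B^{1-1/k})$ | same order |
| Real | any number | either | $\Omega(DB)$, cf. [2] | $O(DB\log^3B)$ |

Our contributions are the following.

1. We prove that the quadratic cost of multiplying bit planes is unavoidable for shift-and-add kernels. For large $D$ and $B$, a truncated bit-plane product is within a factor of 2.8 of the optimum.
2. We determine the trade-off between the number of popcounts and their total length under a sub-Gaussian guarantee, including the logarithmic factor. A single popcount needs $\Theta(D/\varepsilon)$ bits, which improves quadratically on padding in $1/\varepsilon$.
3. We show that other weights reduce the cost to nearly linear in $B$.

Section 2 defines the model. Section 3 presents the lower bounds and Section 4 the constructions. Section 5 discusses related work and Section 6 concludes. The proofs are in the appendix.

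## 2 Distance Estimation and Popcount Schemes

**Popcount Schemes.** A scheme with $k$ popcounts has lengths $m_1,\dots,m_k$ and a random seed, which includes all shared and private coins. Given the seed, it maps $\mathbf o$ to strings $\mathbf x^{(j)}\in\{0,1\}^{m_j}$ and a *tag* in $\{0,1\}^D$. It separately maps $\mathbf q$ to strings $\mathbf y^{(j)}\in\{0,1\}^{m_j}$ and a tag in $\{0,1\}^D$. Both maps are arbitrary measurable functions. The estimate is

$$\mathrm{est}=w_0+\sum_{j=1}^k w_j\langle\mathbf x^{(j)},\mathbf y^{(j)}\rangle,\tag{1}$$

where the real numbers $w_0,\dots,w_k$ may depend on the seed and on both tags. The *cost* is $m=\sum_jm_j$. A bit that is used several times is counted each time. The scheme is *dyadic* if the ratio of any two non-zero weights among $w_1,\dots,w_k$ is always $\pm2^s$ for an integer $s$.

**Examples.** The bitwise implementation of RaBitQ [1, Section 3.3] is dyadic. Its few correction scalars, stored as machine numbers, fit in the tags when $D$ is large.

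Its batch implementation uses FastScan [6], where four data bits select an 8-bit entry of a table built from the query. One lookup is a dyadic sum of $16\cdot8$ bit products. Similarly, an XOR is a sum of two bit products, and a fixed-width integer multiplication is a dyadic sum of constantly many. Up to constants, the bound on dyadic schemes thus applies to all these operations when their results are combined by shifts and additions.

**Guarantees.** Let $\mathrm{err}=\langle\mathbf o,\mathbf q\rangle-\mathrm{est}$. A scheme has *mean-square precision* $\varepsilon$ if $\mathbb E[\mathrm{err}^2]\le\varepsilon^2/D$ for all unit vectors $\mathbf o,\mathbf q$. It has *sub-Gaussian precision* $\varepsilon$ if, for all such vectors,

$$\mathbb P\{|\mathrm{err}|>t\varepsilon/\sqrt D\}\le2e^{-t^2}\qquad\text{for all }t>0.\tag{2}$$

Condition (2) is modeled on [1, Theorem 3.2], with a fixed width in place of the data-dependent width used there. Our lower bounds do not assume unbiasedness.

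**Notations.** We write $\log$ for $\log_2$ and set $B=\log(1/\varepsilon)$. Throughout, $D\ge3$ and $B$ exceeds a sufficiently large absolute constant. The letter $c$ denotes positive absolute constants. The distance from $\theta$ to the nearest integer is $\|\theta\|_{\mathbb T}$. Finally,

$$h(\theta):=\log(1+|\sin\pi\theta|)\le\min\{1,\,5\|\theta\|_{\mathbb T}\}.$$

## 3 The Lower Bounds

### 3.1 Constraining the Weights at Every Frequency

The following lemma eliminates the encoders and leaves a condition on the weights and lengths alone. Let $c_0=10^{-5}$.

**Lemma 3.1 (Frequency Condition).** *Consider a popcount scheme of cost $m$.*

*(a) If it has mean-square precision $\varepsilon$, let $\Lambda=c_0/(\varepsilon\sqrt{1+m/D})$. For some seed and tags, the weights satisfy*

$$\sum_{j=1}^km_j\,h(NDw_j)\ge(D-2)\log N-11D\qquad\text{for all real }N\in[1,\Lambda].\tag{3}$$

*(b) If it has sub-Gaussian precision $\varepsilon$ and $m\le D/\varepsilon^2$, the same holds with $\Lambda=c_0/\varepsilon$ and with $D/4$ in place of $D-2$.*

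The proof is in Appendix A. In both cases, with $N_0=2^{88}$, the lemma gives

$$\sum_{j=1}^km_j\|NDw_j\|_{\mathbb T}\ge\frac D{40}\log N\qquad\text{for all }N\in[N_0,\Lambda].\tag{4}$$

Since $h\le1$, the single frequency $N=\Lambda$ recovers the bound $m=\Omega(DB)$. The stronger bounds below use many frequencies with the same weights.

### 3.2 Summing over the Binary Scales

For dyadic weights, we test the frequencies $N\approx2^s$. The right side of (3) grows linearly in $s$, while each bit product contributes less than 2.773 over all $s$ together.

**Theorem 3.2 (Shift-and-Add).** *Every dyadic scheme with mean-square precision $\varepsilon$ has $m\ge0.18\,(D-2)B^2$.*

With few popcounts, consecutive weights are far apart, and bridging a gap has a cost exponential in its length.

**Theorem 3.3 (Few Popcounts).** *Let $1\le k\le B$. Every dyadic scheme with $k$ popcounts and sub-Gaussian precision $\varepsilon$ has*

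$$m\ge c\,kD\,\varepsilon^{-1/k}B^{1-1/k}.$$

Both proofs are in Appendix B.

### 3.3 Allowing Other Decoders

For arbitrary weights, the pigeonhole principle supplies frequencies at which all the numbers $NDw_j$ are close to integers.

**Theorem 3.4 (Real Weights).** *Every scheme with $k$ popcounts and sub-Gaussian precision $\varepsilon$ has $m\ge c\,k^{-1}D\,\varepsilon^{-1/k}B^{1-1/k}$. With mean-square precision $\varepsilon$ alone, it has $m\ge cD\,\varepsilon^{-2/(2k+1)}$.*

Signed random projection [7] applies a non-linear function to a single count. For one popcount without tags, such a function saves at most a factor of $O(B)$.

**Theorem 3.5 (Non-Linear Decoding).** *Let $D$ be sufficiently large. Suppose that the estimate is an arbitrary function of the seed and of one count $\langle\mathbf x,\mathbf y\rangle$ of length $m$. If $\mathbb P\{|\mathrm{err}|>\varepsilon\}\le2e^{-D}$ for all unit vectors, then $m\ge cD/(\varepsilon B)$.*

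The proofs are in Appendices C and D.

## 4 The Matching Constructions

### 4.1 Flattening Both Vectors

The $\log\log D$ in RaBitQ comes from the largest coordinate of the rotated query. We first remove large coordinates from both vectors while preserving the inner product exactly. This is a known consequence of Kashin's theorem [8], related to proofs of Grothendieck's inequality [9]. We include a proof in Appendix E.

**Lemma 4.1 (Flattening).** *Let $\gamma\in(0,1]$ and $n=D+2\lceil\gamma D\rceil$. There are $K\ge1$, depending only on $\gamma$, and maps $\mathbf a,\mathbf b$ from the unit sphere to $[-\frac14,\frac14]^n$ such that $\langle\mathbf o,\mathbf q\rangle=\frac Kn\langle\mathbf a(\mathbf o),\mathbf b(\mathbf q)\rangle$.*

### 4.2 Multiplying Two Scalars

It remains to estimate products of bounded scalars. We expand both scalars in binary. A digit product whose weight is unavailable is repeated at the next smaller available weight. The low-order digit products are summed in groups, through tables built on the query side, and are rounded only afterwards. This grouping is what makes the logarithmic factor tight.

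**Lemma 4.2 (Scalar Product).** *Let $S\ge3$, $g\ge1$ and $0=s_0\le s_1\le\dots\le s_k=S$ be integers. Scalars $a,b\in[-\frac14,\frac14]$ can be encoded separately so that a constant plus $\sum_j2^{-s_j}\langle\mathbf x^{(j)},\mathbf y^{(j)}\rangle$ is an unbiased estimate of $ab$. Its error is always at most $(1+\lceil S/g\rceil)2^{-S}$, and its cost is at most*

$$S2^g+\sum_{j=1}^k\ \sum_{s_{j-1}<t\le s_j}(t+1)2^{s_j-t}.\tag{5}$$

### 4.3 Summary of the Constructions

**Theorem 4.3 (Upper Bounds).** *There are unbiased schemes without tags, having both mean-square and sub-Gaussian precision $\varepsilon$, of each of the following kinds.*

1. *For each $1\le k\le B$, a dyadic scheme with at most $k$ popcounts and cost $O(kD\varepsilon^{-1/k}B^{1-1/k})$.*
2. *A dyadic scheme of cost at most $(\frac12+o(1))(D+2)B^2$ as $B\to\infty$, uniformly in $D$.*
3. *A scheme with real weights and cost $O(DB\log^3B)$.*

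The proofs are in Appendix E. In particular, for constant $\varepsilon$, one popcount of length $O(D)$ gives an unbiased estimate with error $O(1/\sqrt D)$. The $\log\log D$ factor of RaBitQ is therefore not inherent in the kernel.

## 5 Related Work

**Code Length.** Alon and Klartag [2] determine the sketch size for inner products up to constants, and Gao et al. [3] extend RaBitQ to several bits per dimension. Ordentlich and Polyanskiy [4] obtain sharp rate-distortion results for matrix products. Balasubramanian et al. [5] prove that the asymptotic minimax value of $D\cdot\mathbb E[\mathrm{err}^2]$ at $R$ bits per dimension is $1/(4^R-1)$ for arbitrary decoders. They also study readers that choose bits according to the query, which our model does not include. Recent quantizers improve the constants at a given code length [10, 11]. These lower bounds charge for bits stored or read. To our knowledge, no bound superlinear in $B$ was known for kernels of the form (1).

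**Bitwise Kernels.** A cost proportional to the product of the two bit widths appears in low-precision neural networks [12]. A quadratic number of table lookups appears in hierarchical lattice quantization [13]. Part 2 of Theorem 4.3 is an unbiased version of the familiar truncated multiplier. Part 3 applies the multiplication method of Schönhage and Strassen, in its polynomial form [14]. Fast multiplication has similarly been used to split a product into weighted terms in quantum circuits [15].

**Binary Embeddings.** The error of signed random projection [7] decays as $m^{-1/2}$. Yi et al. [16] show that this rate is optimal when the dimension is unrestricted, and Neyshabur et al. [17] show that using two different encoders can shorten binary codes. For $m\gg D$, our results give the optimal sub-Gaussian error $\Theta(\sqrt D/m)$ for two encoders and an affinely decoded Hamming distance.

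**Techniques.** Our bound on the Fourier kernel is a continuous form of Lindsey's lemma [18]. The mean-square case uses factorization norms as in communication complexity [19], and the sub-Gaussian case uses the rank of entrywise polynomials [20]. Summing over binary scales recalls Roth's discrepancy bound [21]. Theorem 3.4 uses Dirichlet's pigeonhole argument, and Theorem 3.5 uses the polynomial method for restricted intersections [22].

## 6 Conclusion

No change of encoder makes a shift-and-add popcount kernel cheaper than $\Omega(DB^2)$, while a change of weights makes its cost nearly linear in $B$. Under a sub-Gaussian guarantee, we also determined the optimal cost of dyadic schemes for every $k\le B$.

Three gaps remain: the factor 2.8 for dyadic schemes, the factor $\log^3B$ for real weights, and the exponent of $1/\varepsilon$ for fixed $k$ under a mean-square guarantee, which lies between $2/(2k+1)$ and $1/k$. The results are asymptotic in $B$ and our threshold on $B$ is large. We make no claim about running times at practical bit widths.

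# Appendix

## A The Proof of Lemma 3.1

### A.1 Fixing the Seed and the Tags

Let $d=D-2$. For $\mathbf u,\mathbf v$ in the unit ball of $\mathbb R^d$, the unit vectors

$$\mathbf o=(\mathbf u,\sqrt{1-\|\mathbf u\|^2},0),\qquad\mathbf q=(\mathbf v,0,\sqrt{1-\|\mathbf v\|^2})\tag{6}$$

have inner product $\langle\mathbf u,\mathbf v\rangle$. Draw $\mathbf u,\mathbf v$ independently and uniformly from the cube $[-d^{-1/2},d^{-1/2}]^d$, whose volume is $(4/d)^{d/2}$.

Let $Z=\sqrt D\,\mathrm{err}/\varepsilon$. Set $\Psi=Z^2$ in case (a) and $\Psi=e^{Z^2/2}$ in case (b). Then $\mathbb E\Psi\le3$, where case (b) follows by integrating (2). Fix a seed for which $\mathbb E_{\mathbf u,\mathbf v}\Psi\le3$.

On each side, the tags split the cube into at most $2^D$ classes. The classes of probability at least $2^{-D-1}$ cover at least half of it. Hence some product $A\times A'$ of two such classes has

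$$\mathbb E[\Psi\mid A\times A']\le12.\tag{7}$$

The weights are constant on $A\times A'$, and these are the weights in the lemma. From now on, $\mathbf u$ and $\mathbf v$ are independent and uniform on $A$ and $A'$. For a kernel $G(\mathbf u,\mathbf v)$, let $\|G\|_{op}$ be the supremum of $|\mathbb E[Gf(\mathbf u)g(\mathbf v)]|$ over complex $f,g$ with $\mathbb E|f|^2=\mathbb E|g|^2=1$.

Fix $N\in[1,\Lambda]$, and let $\lambda=ND$ and $G=\exp(2\pi i\lambda\,\mathrm{err})$. We bound $\|G\|_{op}$ from both sides.

### A.2 The Upper Bound on the Norm

By Plancherel's theorem, with $|A|$ denoting volume,

$$\big\|e^{2\pi i\lambda\langle\mathbf u,\mathbf v\rangle}\big\|_{op}\le\frac{\lambda^{-d/2}}{\sqrt{|A||A'|}}\le2^{D+1}\Big(\frac d{4ND}\Big)^{d/2}\le8N^{-d/2}.$$

The kernel $G$ is obtained from this one by multiplying by a constant phase and by one factor $e^{-2\pi i\theta xy}$ per bit product. Here $x=x(\mathbf u)$ and $y=y(\mathbf v)$ are bits, and $\theta=\lambda w_j$.

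Write $\xi=1-2x$ and $\eta=1-2y$, so that $xy=(1-\xi-\eta+\xi\eta)/4$. Unimodular functions of $\mathbf u$ alone or of $\mathbf v$ alone do not change the norm. Up to such functions, the factor equals $\cos(\pi\theta/2)-i\sin(\pi\theta/2)\,\xi\eta$. It therefore multiplies the norm by at most

$$|\cos(\pi\theta/2)|+|\sin(\pi\theta/2)|=2^{h(\theta)/2}.$$

Applying this to all $m$ factors gives

$$\sum_jm_jh(\lambda w_j)\ge d\log N-6+2\log\|G\|_{op}.\tag{8}$$

### A.3 The Lower Bound on the Norm

Write $G=e^{i\Theta}$, where $\Theta=\sigma Z$ and $\sigma=2\pi N\varepsilon\sqrt D$. By (1), the real kernel $\Theta$ has rank at most $d+1+m\le n:=D+m$. Its singular value decomposition gives $\Theta=\langle U(\mathbf u),V(\mathbf v)\rangle$ with $U,V\in\mathbb R^n$ and $\mathbb E\|U\|^2=\mathbb E\|V\|^2=T$, where $T$ is the sum of the singular values.

**Case (a).** By the Cauchy–Schwarz inequality, (7) and $N\le\Lambda$,

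$$T\le\sqrt{n\,\mathbb E\Theta^2}\le\sigma\sqrt{12n}\le22c_0D\le D/2.$$

Let $I(\mathbf u)$ and $J(\mathbf v)$ be the indicators of $\|U\|^2\le2T$ and $\|V\|^2\le2T$. Each has mean at least $1/2$. Therefore

$$\frac14\le\mathbb E\big[IJ\,Ge^{-i\Theta}\big]\le\sum_{r\ge0}\frac{\big|\mathbb E[G\langle IU^{\otimes r},JV^{\otimes r}\rangle]\big|}{r!}\le\|G\|_{op}\sum_{r\ge0}\frac{(2T)^r}{r!},$$

where the last step applies the definition of the norm to each tensor coordinate and then uses Cauchy–Schwarz. Thus $\|G\|_{op}\ge e^{-D}/4$. The right side of (8) is at least $d\log N-10-3D$, which proves (a).

**Case (b).** Let $r=\lfloor300\sigma^2\rfloor$ and $s=r+1$. Let $H$ be the Taylor polynomial of degree $r$ of $e^{-i\Theta}$ in $\Theta$. By (7), $\mathbb EZ^{2s}\le12\cdot2^ss!$. Hence

$$\mathbb E|e^{-i\Theta}-H|^2\le\frac{\sigma^{2s}\,\mathbb EZ^{2s}}{(s!)^2}\le12\Big(\frac{2e\sigma^2}s\Big)^s\le\frac14.$$

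It follows that $|\mathbb E[GH]|\ge1/2$ and $(\mathbb E|H|^2)^{1/2}\le3/2$.

The rank of $H$ is at most $R=\binom{n+r}r$, the number of monomials of degree at most $r$ in $U$. Its singular values thus sum to at most $\frac32\sqrt R$. Expanding $H$ by its singular value decomposition gives $\|G\|_{op}\ge1/(3\sqrt R)$.

To bound $R$, we use $\binom{n+r}rp^r(1-p)^n\le1$ with $p=\varepsilon^2$. Since $n\le2D/\varepsilon^2$, this gives $\ln R\le4D+2r\ln(1/\varepsilon)$. Let $\rho=N\varepsilon\le c_0$. Then $r\le12000\rho^2D$ and $\ln(1/\varepsilon)=\ln N+\ln(1/\rho)$, so

$$\ln R\le4D+24000D(\rho^2\ln N+\rho)\le5D+0.01D\ln N.$$

The right side of (8) is at least $(d-0.01D)\log N-9.2-7.3D$. Since $d\ge D/3$ and $D\ge3$, this proves (b). ∎

## B The Proofs of Theorems 3.2 and 3.3

Take the weights of Lemma 3.1 and discard the zero ones. Write $Dw_j=\pm\zeta2^{-s_j}$ with $\zeta\in(\frac12,1]$ and integers $s_j$. For an integer $s$ with $0\le s\le s_+:=\lfloor\log\Lambda\rfloor-1$, the frequency $N=2^s/\zeta$ lies in $[2^s,\Lambda]$. It gives $NDw_j=\pm2^{s-s_j}$, which is an integer when $s_j\le s$.

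**Proof of Theorem 3.2.** We may assume $m\le DB^2$, so that $s_+=B-O(\log B)$. Summing (3) over $s$ gives

$$m\sum_{t\ge1}h(2^{-t})\ge\sum_{s=0}^{s_+}\big((D-2)s-11D\big)\ge(D-2)\Big(\frac{B^2}2-O(B\log B)\Big).$$

The first five terms of the series on the left sum to less than $2.6312$. The others sum to at most $\pi/(32\ln2)<0.1417$. The total is below $2.773$, and $1/(2\cdot2.773)>0.18$. ∎

**Proof of Theorem 3.3.** If $m>D/\varepsilon^2$, the claim is immediate, so we use Lemma 3.1(b). By (4),

$$\sum_{j:\,s_j>s}m_j2^{s-s_j}\ge\frac{Ds}{40}\qquad\text{for }88\le s\le s_+.\tag{9}$$

Let $t_0=88$. Let $t_1<\dots<t_{k'}$ be the distinct values of $s_j$ above $t_0$, up to and including the first that exceeds $s_+$. Such a value exists by (9), and $k'\le k$.

Set $T_i=\sum_{j:\,s_j\ge t_i}m_j2^{t_i-s_j}$. Summing a geometric series gives $\sum_iT_i\le2m$. Applying (9) at $s=t_{i-1}$ then gives

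$$m\ge\frac D{80}\,\Sigma,\qquad\Sigma:=\sum_{i=1}^{k'}t_{i-1}2^{t_i-t_{i-1}}.$$

Let $L=s_+-88=B-O(1)$ and $g=L/k$. Since $k\le B$, we have $g\ge1/2$. Call a gap $t_i-t_{i-1}$ *long* if it is at least $g/4$.

All gaps together have length at least $L$. Thus there are $p\ge1$ long gaps, of total length at least $pg+\frac34(k-p)g$. The $l$th long gap starts at a point that is at least $\max\{1,(l-1)g/4\}$. With $x=k/p\ge1$, we obtain

$$\Sigma\ge p\big[(p-1)!\,(g/4)^{p-1}\big]^{1/p}\,2^{g+\frac34g(x-1)}\tag{10}$$

$$\ge\frac{p^2}{8e}\,g^{1-1/p}\,2^{g+\frac34g(x-1)}\tag{11}$$

$$\ge\frac{k^2}{8e}\,g^{1-1/k}\,2^g\cdot x^{-2}2^{g(x-1)/5}.\tag{12}$$

Here (10) is the AM–GM inequality over the long gaps, and (11) uses $((p-1)!)^{1/p}\ge p/(2e)$. Step (12) uses $1/p-1/k=(x-1)/k$ and $g^{1/k}\le\max\{1,g\}\le2^{0.55g}$.

The last factor of (12) is at least an absolute constant because $g\ge1/2$. Hence $\Sigma\ge c\,kL^{1-1/k}2^{L/k}$, and $L=B-O(1)$ finishes the proof. ∎

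## C The Proof of Theorem 3.4

Let $\kappa=m/D$. The sub-Gaussian claim is immediate if $\kappa>\varepsilon^{-2}$. The mean-square claim is immediate if $\Lambda<N_0$, because then $\kappa\ge c\varepsilon^{-2}$. We may thus apply Lemma 3.1 with $\Lambda\ge N_0$. Writing $z_j=Dw_j$, we get from (4) that

$$\max_j\|Nz_j\|_{\mathbb T}\ge\frac{\log N}{40\kappa}\qquad\text{for }N\in[N_0,\Lambda].\tag{13}$$

Taking $N=N_0$ shows that $\kappa\ge1$ and, after relabeling, $|z_1|\ge1/(N_0\kappa)$. We will prove

$$\kappa\ge c\,\Lambda^{1/k}\max\{1,(\log\Lambda)/k\}^{1-1/k}.\tag{14}$$

This is clear if $\kappa>\Lambda$. Otherwise, let $N_1=\max\{N_0,\kappa\}\le\Lambda$ and $\beta=(\log N_1)/(40\kappa)$. By (13), $\beta\le1/2$. Consider the set

$$\mathcal B=\{N\in[0,\Lambda]:\|Nz_j\|_{\mathbb T}<\beta\text{ for all }j\}.$$

*The set is large.* Split the $k$-dimensional torus into at most $(2/\beta)^k$ half-open boxes of side at most $\beta$. One box contains $(Nz_1,\dots,Nz_k)$ for a set of $N\in[0,\Lambda]$ of measure at least $\Lambda(\beta/2)^k$. The distances from one element of this set to its other elements lie in $\mathcal B$. Hence $|\mathcal B|\ge\frac12\Lambda(\beta/2)^k$.

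*The set is small.* By (13), $\mathcal B\subseteq[0,N_1]$. The condition on $z_1$ holds on a fraction $2\beta$ of each period of length $1/|z_1|$. Hence $|\mathcal B|\le2\beta(N_1+1/|z_1|)\le4\beta N_0\kappa$.

Comparing the two bounds gives $\Lambda\le16N_0\kappa\,(80\kappa/\log N_1)^{k-1}$, and so

$$\kappa\ge c\,\Lambda^{1/k}(\log N_1)^{1-1/k}.$$

In particular, $N_1\ge\max\{N_0,c\Lambda^{1/k}\}$. Thus $\log N_1\ge c\max\{1,(\log\Lambda)/k\}$, which proves (14).

Substituting $\Lambda=c_0/\varepsilon$ gives the first claim. Substituting $\Lambda\ge c_0/(\varepsilon\sqrt{2\kappa})$ into $\kappa\ge c\Lambda^{1/k}$ gives the second. ∎

## D The Proof of Theorem 3.5

By a standard random choice, there are $n=\lceil e^{cD}\rceil$ unit vectors $\mathbf z_i\in\mathbb R^{D-3}$ with $|\langle\mathbf z_i,\mathbf z_j\rangle|\le1/10$ for $i\ne j$. We take $c\le1/4$.

Let $T=\lfloor1/(10\varepsilon)\rfloor$ and draw $t$ uniformly from $\{0,\dots,T-1\}$. Lift the vectors $\sqrt{10\varepsilon}\,(\mathbf z_i,\sqrt t)$ by (6) to data vectors $\mathbf o_i$ and query vectors $\mathbf q_i$. Then

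$$\langle\mathbf o_i,\mathbf q_j\rangle=10\varepsilon\,(t+\langle\mathbf z_i,\mathbf z_j\rangle).$$

For a given seed, let $W_t$ be the set of counts that are decoded to within $2\varepsilon$ of $10\varepsilon t$. These are disjoint subsets of $\{0,\dots,m\}$, and clearly $m\ge1$. With probability at least $1/2$, we therefore have $|W_t|\le2(m+1)/T\le\alpha m$, where $\alpha=80\varepsilon$. With probability at least $1-2n^2e^{-D}>1/2$, all $n^2$ estimates have error at most $\varepsilon$. Fix $t$ and a seed for which both events hold.

The count $M_{ij}$ of the pair $(\mathbf o_i,\mathbf q_j)$ lies in $W_t$ exactly when $i\ne j$. So the matrix with entries $\prod_{w\in W_t}(M_{ij}-w)$ is diagonal and has rank $n$. Each of its columns is a polynomial of degree at most $\alpha m$ in the $m$ data bits. Hence

$$n\le\sum_{l\le\alpha m}\binom ml\le(e/\alpha)^{\alpha m}.$$

Taking logarithms proves the theorem. ∎

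## E The Proofs for Section 4

**Proof of Lemma 4.1.** We use Kashin's theorem in the following form [8]. For each $\delta>0$ there is $c_\delta\in(0,1]$ with this property: a uniformly random subspace of $\mathbb R^n$ of codimension at least $\delta n$ satisfies, with probability greater than $1/2$, the inequality $\|\mathbf z\|_1\ge c_\delta\sqrt n\|\mathbf z\|_2$ for all its vectors.

Take a random orthogonal decomposition $\mathbb R^n=E_0\oplus E_1\oplus E_2$ with dimensions $D,\lceil\gamma D\rceil,\lceil\gamma D\rceil$, and identify $E_0$ with $\mathbb R^D$. With positive probability, the inequality holds on both $E_1^\perp$ and $E_2^\perp$ with $\delta=\gamma/3$. Fix such a decomposition.

The projection of $[-\frac14,\frac14]^n$ onto $E_1^\perp$ has support function $\|\mathbf z\|_1/4$. It thus contains the ball of radius $\rho=c_\delta\sqrt n/4$ in $E_1^\perp$. So the cube meets $\rho\mathbf o+E_1$, and we let $\mathbf a(\mathbf o)$ be the point of least norm in the intersection. Choose $\mathbf b(\mathbf q)\in\rho\mathbf q+E_2$ likewise. By orthogonality, $\langle\mathbf a,\mathbf b\rangle=\rho^2\langle\mathbf o,\mathbf q\rangle$, so $K=16/c_\delta^2$ works. ∎

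**Proof of Lemma 4.2.** Round $a$ and $b$ independently and without bias to adjacent multiples of $2^{1-S}$. This preserves the expected product and changes the product by at most $2^{-S}$. Write the rounded $a$ in two's complement as $-a_1/2+\sum_{i=2}^{S-1}a_i2^{-i}$, and similarly for $b$. The product is a sum of terms $\pm a_ib_l2^{-i-l}$.

*Terms with $i+l=t\le S$.* There are at most $t-1$ such terms, and at most two are negative. We replace each negative term by two positive ones and a constant, using

$$-xy=(1-x)\cdot1+x(1-y)-1.$$

If $s_{j-1}<t\le s_j$, we place $2^{s_j-t}$ copies of each resulting bit product in the $j$th popcount. This is exact and accounts for the double sum in (5).

*Terms with $i+l>S$.* These have $i,l\ge2$, so none is negative. They sum to $2^{-S}\sum_ia_ir_i$, where $r_i=\sum_{l>S-i}b_l2^{S-i-l}\in[0,1)$ depends only on the query. Split the indices $i$ into at most $\lceil S/g\rceil$ groups of size at most $g$. For each group $J$ and each pattern $z\in\{0,1\}^J$, reserve $|J|$ positions in the $k$th popcount.

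- The data side fills these positions with ones if $z=(a_i)_{i\in J}$, and with zeros otherwise.
- The query side rounds $\sum_{i\in J}z_ir_i$ without bias to an adjacent integer, and writes that many ones.

The count of the group is an unbiased estimate of $\sum_{i\in J}a_ir_i$ with error at most 1. The groups cost $\sum_J|J|2^{|J|}\le S2^g$ in total. ∎

**Proof of Theorem 4.3.** Apply Lemma 4.1 and estimate the $n$ coordinate products independently, each without bias and with error at most $\Delta\le\varepsilon/(2K)$. Concatenate the strings of equal weight and multiply the weights by $K/n$. The result is unbiased, with variance at most $K^2\Delta^2/n\le\varepsilon^2/D$. Hoeffding's inequality gives $\mathbb P\{|\mathrm{err}|>x\}\le2\exp(-nx^2/(2K^2\Delta^2))$, which implies (2). It remains to bound the cost per coordinate.

*Part 1.* Take $\gamma=1$ and $S=\lceil B+\log(2K(2k+1))\rceil$. Apply Lemma 4.2 with

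$$g=\lceil S/(2k)\rceil,\qquad s_j=\lceil\log S+j(S-\log S)/k\rceil\quad(1\le j\le k).$$

The error is at most $(2k+1)2^{-S}\le\varepsilon/(2K)$.

Let $\tau=(2^S/S)^{1/k}$. The $j$th inner sum in (5) is at most $(s_{j-1}+3)2^{s_j-s_{j-1}}\le6S\tau$. Also $S2^g\le4S\tau$, because $S\le2^{1+S/2}$. Since $S=O(B)$ and $2^{S/k}=O(2^{B/k})$, the cost is $O(kS\tau)=O(k\varepsilon^{-1/k}B^{1-1/k})$.

*Part 2.* Apply Lemma 4.2 with $k=S$, $s_j=j$ and $g=1$. The error is at most $(S+1)2^{-S}$, so $S=B+\log B+O_\gamma(1)$ suffices. The cost per coordinate is $S^2/2+O(S)$. The claim follows because $n\le(1+2\gamma)(D+2)$ and $\gamma$ is arbitrary.

*Part 3.* Let $\nu=2^\mu$. We first show that the product of two polynomials of degree less than $\nu$ is a linear function of $R(\nu)=O(\nu\mu^2)$ scalar products. Each scalar factor is an integer linear form in the coefficients of one polynomial, with $\ell_1$ norm at most $R(\nu)$.

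For $\mu\le3$, use all coefficient products. For $\mu\ge4$, let $s=2^{\lceil\mu/2\rceil}$ and $t=\nu/s$. Write each polynomial as $P(X,X^s)$, where $P(X,Y)$ has degree less than $s$ in $X$ and less than $t$ in $Y$. The product of two such bivariate polynomials has degrees less than $2s$ and $2t$. It is recovered linearly by interpolation from its values at the distinct points $Y=1,X,\dots,X^{2t-1}$ of the field $\mathbb Q[X]/(X^{2s}+1)$.

Each reduced value $P(X,X^j)$ has degree less than $2s$, and its coefficients are signed sums of at most $t$ original coefficients. Thus we may take $R(\nu)=2t\,R(2s)$, and the $\ell_1$ norms grow by a factor of at most $t$. Each step multiplies $R(\nu)/\nu$ by 4 and at least halves $\mu-3$. This gives $R(\nu)=O(\nu\mu^2)$.

Now take $\gamma=1$ and round both scalars without bias to multiples of $2^{-S}$, where $S=B+O(1)$. View the resulting integers as polynomials evaluated at $2^{\lceil\log S\rceil}$, with $\nu=O(S/\log S)$ signed digits. Their product is a fixed rational combination of $O(S\log S)$ products of integers with $O(\log S)$ bits. Each of these is a weighted sum of $O(\log^2S)$ bit products in two's complement. The cost per coordinate is $O(B\log^3B)$. ∎
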